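# Factor analysis with a varying tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust minimum trace factor analysis considers all "low-rank plus diagonal" covariance matrices within a Kullback–Leibler tolerance $\delta$ of the sample covariance, and selects the one whose low-rank part has the least trace. The rank of that part is the estimated number of factors. One expects a larger tolerance to give fewer factors.

We show that this fails from dimension three on, and we determine how badly. With $n$ variables, the largest number of times that the number of factors can change as $\delta$ grows is $n^{(1+o(1))n}$. The number of factors can even swing between $o(n)$ and $n-o(n)$ superexponentially many times. Superexponential behaviour persists for correlation matrices.

## I. Introduction

Since the work of Spearman [1], factor models have been used to explain many correlated measurements through a few hidden variables. Fitting one means writing a covariance matrix as $R+D$, with $D\succeq0$ diagonal and $R\succeq0$ of small rank. Minimizing the trace of $R$ is the classical convex approach [2]–[5]. It is of little use on a sample covariance $\hat\Sigma$, because for almost every $\hat\Sigma$ all exact decompositions have rank close to $n$ [6].

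Ciccone, Ferrante and Zorzi [7], [8] therefore proposed to minimize the trace over a Kullback–Leibler ball around $\hat\Sigma$; see [9] for an extension to dynamic models. They also computed the tolerance $\delta_{\max}$ at which all factors disappear. We ask what happens on the way there. *Does the number of factors decrease as the tolerance grows and, if not, how many times can it change?*

The minimum rank over the ball is non-increasing in $\delta$, so it changes fewer than $n$ times. The minimum trace is decreasing too. The rank of the trace minimizer behaves very differently. Let $\nu_n$ be its largest possible number of changes. We prove that

$$\log\nu_n=n\log n+O(n\log\log n).$$

More generally, if only solutions with at least $n-c$ factors are counted, the answer is $n\log c+O(n\log\log c)$. We also give examples in which a model with $o(n)$ factors is abandoned for one with $n-o(n)$ factors, superexponentially often, although it remains feasible.

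The closest earlier results concern piecewise linear paths. Gärtner, Jaggi and Maria [10] found exponentially long paths for support vector machines. Mairal and Yu [11] proved that the Lasso path with $p$ variables has $(3^p+1)/2$ segments in the worst case. For parametric semidefinite programs, Hauenstein et al. [12] proved that the number of rank transitions is finite. For a least squares version of minimum trace factor analysis, Li and Shkolnik [13] proved that the trace is monotone along the path. We know of no earlier bound on the number of rank changes in factor analysis.

From [11] we borrow the idea of adding variables one at a time on ever smaller scales. In that paper each variable triples the length of the path. Here each variable multiplies the number of changes by $n^{1-o(1)}$, because it responds to the previous ones through a rational function with many poles. For the upper bound we apply Bézout's theorem to optimality conditions, as is done for semidefinite programs in [14]. The sharp exponent comes from a formulation in which each noise variance enters only a few equations.

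Section II states the problem and Section III gives its optimality conditions. Section IV proves the upper bound. Section V builds oscillating solutions of a limit problem, and Section VI carries them over to the Kullback–Leibler problem. Section VII concludes.

*Notation:* $\mathbf Q_n$, $\mathbf D_n$ and $\mathbf M_n$ are the spaces of symmetric, diagonal and zero-diagonal symmetric matrices of size $n$, and $\chi$ is the orthogonal projection onto $\mathbf M_n$. We write $|M|$ for the determinant, $M^\dagger$ for the pseudoinverse and $M_+$ for the positive part of a symmetric matrix. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf 1$ is a vector of ones.

## II. Problem Formulation

Let $\hat\Sigma\succ0$ be non-diagonal and put $K:=\hat\Sigma^{-1}$. For $\Sigma\succ 0$ let

$$2\mathcal D_{KL}(\Sigma\|\hat\Sigma)=\operatorname{tr}(K\Sigma)-\log|K\Sigma|-n .$$

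The problem introduced in [7] is

$$\min\ \operatorname{tr}(R)\quad\text{subject to}\quad R,D\succeq0,\quad D\in\mathbf D_n,\quad R+D\succ0,\quad 2\mathcal D_{KL}(R+D\|\hat\Sigma)\le\delta. \tag{1}$$

Let $\delta_{\max}$ be the minimum of $2\mathcal D_{KL}(D\|\hat\Sigma)$ over diagonal $D\succ0$. For $\delta\ge\delta_{\max}$ the optimal $R$ is zero. For $0<\delta<\delta_{\max}$ the solution is unique, as we check below, and we denote the rank of $R$ by $r(\delta)$.

The corank $n-r(\delta)$ counts the independent linear relations among the noise-free variables. For $1\le c\le n$, let $\nu_{n,c}$ be the supremum of the integers $L$ for which there are $\hat\Sigma\in\mathbf Q_n$ and $0<\delta_0<\dots<\delta_L<\delta_{\max}$ with

$$r(\delta_i)\ge n-c\quad(0\le i\le L),\qquad r(\delta_{i-1})\ne r(\delta_i)\quad(1\le i\le L).$$

The unrestricted count is $\nu_n:=\nu_{n,n}$.

## III. Optimality Conditions

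For $\mu>0$ consider the penalized problem

$$\min\ \mu\operatorname{tr}(R)+\operatorname{tr}(K(R+D))-\log|R+D| \tag{2}$$

over $R\succeq0$ and $D=\operatorname{diag}(d_1,\dots,d_n)\succeq0$ with $R+D\succ0$. Its dual variable is

$$Y:=K+\mu I-(R+D)^{-1}.$$

In the notation of [7], $\mu=1/\lambda$ and $Y=\Lambda/\lambda$. The next proposition is routine. Its uniqueness argument is the classical one for minimum trace factor analysis [3]–[5].

**Proposition 3.1.** *Problem (2) has a unique solution, which is continuous in $(K,\mu)$ and is characterized by*

$$Y\succeq0,\qquad YR=0,\qquad Y_{ii}\ge\mu,\qquad d_i(Y_{ii}-\mu)=0. \tag{3}$$

*The map $\mu\mapsto\delta(\mu):=2\mathcal D_{KL}(R+D\|\hat\Sigma)$ is an increasing bijection from $\{\mu:R\neq0\}$ onto $(0,\delta_{\max})$. For such $\mu$, the solution of (2) is the unique solution of (1) with $\delta=\delta(\mu)$.*

*Proof.* The sublevel sets of (2) are compact, locally uniformly in $(K,\mu)$, and (3) are the first-order conditions of this convex problem. By strict convexity $R+D$ is unique, and hence so is $Y$. If $R$ and $R'$ are both optimal, then $R-R'$ is diagonal and $Y(R-R')=0$. Since $Y_{ii}>0$, we get $R=R'$. Uniqueness and compactness give continuity.

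For $0<\delta<\delta_{\max}$, Problem (1) has a solution and satisfies Slater's condition with $R=\hat\Sigma$, $D=0$. The multiplier $\lambda$ of the divergence constraint is positive, because the optimal value is positive. So the constraint is active, and every solution of (1) solves (2) with $\mu=1/\lambda$.

Conversely, a solution of (2) solves (1) with $\delta=\delta(\mu)$. If $R\ne0$, this forces $\delta(\mu)<\delta_{\max}$. It also forces $\delta(\mu)>0$, since otherwise $Y=\mu I$ and $R=0$.

Adding the optimality inequalities for two values $\mu_1,\mu_2$ shows that $\delta(\mu)$ is non-decreasing. If $\delta(\mu_1)=\delta(\mu_2)\in(0,\delta_{\max})$, the two solutions coincide. Then $YR=0$ gives $(\mu_1-\mu_2)R=0$, so $\mu_1=\mu_2$. ∎

A pair $R,Y\succeq0$ with $RY=0$ is called *regular* if $\operatorname{rank}R+\operatorname{rank}Y=n$. Ranks cannot drop under small perturbations, and $RY=0$ bounds their sum by $n$. Hence **every such pair sufficiently close to a regular pair is regular and has the same ranks.**

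As in maximum likelihood factor analysis [15], the solution can be read off from an eigenvalue problem. Put

$$P:=K+\mu I,\qquad H:=D^{1/2}PD^{1/2},$$

and let $\varphi_1\le\dots\le\varphi_n$ be the eigenvalues of $H$.

**Proposition 3.2.** *At the solution of (2), $\operatorname{rank}R=\#\{j:\varphi_j<1\}$, and the diagonal of $(H-I)_+$ is that of $\mu D$.*

*Proof.* Let $B=P^{1/2}D^{1/2}$, $\tilde R=P^{1/2}RP^{1/2}$ and $\tilde Y=P^{-1/2}YP^{-1/2}$. Then $0\preceq\tilde Y\prec I$, $\tilde Y\tilde R=0$ and $\tilde R+BB^\top=(I-\tilde Y)^{-1}$. The matrix $Z:=(I-\tilde Y)^{-1}-I$ therefore satisfies

$$Z\succeq0,\qquad Z\tilde R=0,\qquad BB^\top-I=Z-\tilde R.$$

Thus $\tilde R=(I-BB^\top)_+$. Since $H=B^\top B$, the first claim follows.

Moreover $Z=(BB^\top-I)_+$, so $\tilde Y=g(BB^\top)$ with $g(x)=1-1/\max(x,1)$. Hence

$$D^{1/2}YD^{1/2}=B^\top g(BB^\top)B=Hg(H)=(H-I)_+,$$

and $d_iY_{ii}=\mu d_i$ by (3). ∎

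### A. The smallest example

For $n=2$ we always have $r(\delta)=1$, because neither $R$ nor $Y$ vanishes. For $n=3$ monotonicity already fails. Take

$$\Sigma_0=\begin{bmatrix}11&9&-18\\9&11&-18\\-18&-18&37\end{bmatrix},\qquad C=\chi(\mathbf 1\mathbf 1^\top),\qquad \mu_0=\tfrac1{100},\qquad K=\Sigma_0^{-1}+\mu_0C .$$

Here $K\succ0$, since $\Sigma_0\preceq56I$ and $C\succeq-I$. For $\mu$ near $\mu_0$ put $\Sigma=(K-\mu C)^{-1}$, $D=\operatorname{diag}(\Sigma\mathbf 1)$ and $R=\Sigma-D$. Then $Y=\mu\mathbf 1\mathbf 1^\top$ and $R\mathbf 1=0$, so (3) holds as soon as $R,D\succeq0$.

At $\mu_0$ we have $D=\operatorname{diag}(2,2,1)$ and $R=9aa^\top$ with $a=(1,1,-2)^\top$. By symmetry, $(1,-1,0)^\top$ is an eigenvector of $R$ for every $\mu$, with eigenvalue $-2\Sigma_{12}-\Sigma_{13}$. This eigenvalue vanishes at $\mu_0$. Since $d\Sigma/d\mu=\Sigma C\Sigma$, its derivative there is $1036-1028=8>0$. So a slight increase of the tolerance raises the number of factors from one to two.

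## IV. The Upper Bound

We count the values of $\mu$ at which an eigenvalue of $H$ crosses a generic level just below $1$.

We use the multihomogeneous Bézout theorem [16] in the following form. Let the unknowns of a square polynomial system be split into groups of sizes $n_1,n_2,\dots$, and let $d_{ab}$ be the degree of equation $a$ in group $b$. Then the number of isolated complex solutions is at most the coefficient of $\prod_b\alpha_b^{n_b}$ in $\prod_a\sum_bd_{ab}\alpha_b$.

**Lemma 4.1.** *For almost every $(K,\tau)$ with $K\succ0$ and $0<\tau<1$, there are at most $8(n+1)^2(6c+12)^n$ values of $\mu$ for which $H$ has the eigenvalue $\tau$ and fewer than $c$ eigenvalues greater than $1$.*

*Proof.* Consider such a $\mu$. Let $F=\{i:d_i>0\}$ have $p$ elements, and let a subscript $F$ denote a principal submatrix. Then $H=H_F\oplus0$ with $H_F\succ0$.

*Step 1: genericity.* For $A\in\mathbf Q_p$, let $\Delta(A)$ be the diagonal part of $(A-I)_+$. On the open set $\{(\mu,A):\mu>0,\ \Delta(A)\succ0\}$ define

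$$\Phi_j(\mu,A):=\Big(\mu\big[\Delta(A)^{-1/2}A\,\Delta(A)^{-1/2}-I\big],\ \varphi_j(A)\Big)\in\mathbf Q_p\times\mathbb R ,$$

where $\varphi_j(A)$ is the $j$-th eigenvalue of $A$. Proposition 3.2 gives $\Delta(H_F)=\mu D_F$. Hence $\Phi_j(\mu,H_F)=(K_F,\tau)$ for some $j$.

The map $\Phi_j$ is locally Lipschitz between spaces of the same dimension. The points at which $A$ has a repeated eigenvalue or the eigenvalue $1$ form a null set, so their image is null. Elsewhere $\Phi_j$ is analytic, and its critical values are null by Sard's theorem. By Fubini's theorem, we can discard a null set of pairs $(K,\tau)$ and assume the following for all $F$ and $j$: at every preimage of $(K_F,\tau)$, the eigenvalues of $A$ are simple and different from $1$, and the differential of $\Phi_j$ is invertible.

*Step 2: a polynomial system.* Let $\psi_1,\dots,\psi_m$ be the eigenvalues of $H_F$ greater than $1$, so that $m\le\min(p,c)-1$. Let $y_1,\dots,y_m$ be corresponding eigenvectors with $y_a^\top y_a=\psi_a-1$, and let $y_0$ be a unit eigenvector for $\psi_0:=\tau$. Put $x_a=D_F^{1/2}y_a$ and $E=\operatorname{diag}(e_1,\dots,e_p)=D_F^{-1}$. Then

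$$\begin{aligned}
(K_F+\mu I)x_a&=\psi_aEx_a &&(0\le a\le m),\\
e_i^2\textstyle\sum_{a=1}^mx_{a,i}^2&=\mu &&(1\le i\le p),\\
x_a^\top(K_F+\mu I)x_a&=\psi_a(\psi_a-1)&&(1\le a\le m),\\
x_0^\top(K_F+\mu I)x_0&=\tau .
\end{aligned}\tag{4}$$

This is a square system in $\mu$, $e_1,\dots,e_p$, $\psi_1,\dots,\psi_m$ and $X=(x_0,\dots,x_m)$.

We claim that our solution is isolated among the complex solutions. Near $H_F$, the eigenvalues and spectral projectors extend holomorphically to complex symmetric matrices. This extends $(A-I)_+$ and $\Phi_j$, and the extension of $\Phi_j$ is injective near $(\mu,H_F)$.

Take a nearby complex solution, marked with primes, and set $A'=E'^{-1/2}(K_F+\mu'I)E'^{-1/2}$. By (4), $y_a'=E'^{1/2}x_a'$ is an eigenvector of $A'$ for $\psi_a'$, and $y_a'^\top y_a'=\psi_a'-1$ for $a\ge1$. The extension of $(A-I)_+$ at $A'$ is therefore $\sum_{a\ge1}y_a'y_a'^\top$. By (4) its diagonal part is $\mu'E'^{-1}$. It follows that $\Phi_j(\mu',A')=(K_F,\tau)$, whence $(\mu',A')=(\mu,H_F)$. Then $E'=E$, $\psi_a'=\psi_a$ and $x'_a=\pm x_a$, and the signs are positive by proximity. This proves the claim.

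*Step 3: counting.* Take $X$ as one group, and each remaining unknown as a group by itself. Summed over all equations, the degrees are $m+3$ for each $e_i$, $p+2$ for each $\psi_a$, and at most $(n+1)^2$ for $\mu$. Exactly $p+m+1$ equations are quadratic in $X$, and the others are linear in $X$. A term of the Bézout coefficient is determined by the equations assigned to the one-element groups. So the coefficient is at most

$$(n+1)^2(m+3)^p(p+2)^m\,2^{p+m+1}.$$

Each of our values of $\mu$ produces $m!\,2^{m+1}$ isolated solutions, obtained by permuting the pairs $(\psi_a,x_a)$ with $a\geq1$ and changing the signs of $x_0,\dots,x_m$. Summing over $F$ and $m<c$, the number of values of $\mu$ is at most

$$(n+1)^2\sum_F\sum_{m<c}(2m+6)^p\frac{(p+2)^m}{m!}\le \mathrm e^2(n+1)^2\big(1+2\mathrm e(c+2)\big)^n\le8(n+1)^2(6c+12)^n.\qquad∎$$

A perturbation argument removes the genericity assumption.

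**Theorem 4.1.** *For $1\le c\le n$ we have $\nu_{n,c}\le8(n+1)^2(6c+12)^n$.*

*Proof.* Let $\mu_0<\dots<\mu_L$ correspond to tolerances as in the definition of $\nu_{n,c}$. Choose $\tau\in(0,1)$ larger than all those $\varphi_j(\mu_i)$ that are less than $1$. Let $j_i>n-c$ be the larger of the ranks at $\mu_{i-1}$ and $\mu_i$. By Proposition 3.2, $\varphi_{j_i}-\tau$ is nonzero with opposite signs at these two points.

By continuity this remains true when $(K,\tau)$ is replaced by a nearby pair for which Lemma 4.1 holds. Each interval $(\mu_{i-1},\mu_i)$ then contains a point where $\varphi_{j_i}=\tau$. At that point at most $n-j_i<c$ eigenvalues exceed $1$, so Lemma 4.1 bounds $L$. ∎

## V. Oscillations in a Limit Problem

When the correlations are weak, (3) reduces to a simpler system, as we show in Section VI. Given $S\in\mathbf M_n$, a diagonal $W\succ0$ and $t>0$, this system is

$$R\succeq0,\qquad Y\succeq0,\qquad RY=0,\qquad Y=W+\chi(R)-tS. \tag{5}$$

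For $W=I$, the matrix $Y$ is the nearest correlation matrix to $-tS$ in the sense of [17].

A solution exists, because (5) expresses optimality for the coercive function $\frac12\|\chi(R)-tS\|_F^2+\operatorname{tr}(WR)$ on $R\succeq0$. It is also unique. Two solutions satisfy

$$\|\chi(R-R')\|_F^2=\operatorname{tr}\big((R-R')(Y-Y')\big)\le0,$$

so $Y=Y'$ and $R-R'$ is diagonal. We conclude as in Proposition 3.1.

### A. Adding variables

Our basic operation adds $q\ge1$ identical variables on a small scale. For $b\in\mathbb R^n$ and $\omega,\varepsilon>0$, let $(R_\varepsilon,Y_\varepsilon)$ solve (5) with data

$$S_\varepsilon=\begin{bmatrix}S&-\varepsilon b\mathbf 1^\top\\-\varepsilon\mathbf 1b^\top&0\end{bmatrix},\qquad W_\varepsilon=W\oplus\varepsilon^2\omega I_q .$$

**Lemma 5.1.** *Let the solution $(R,Y)$ of (5) be regular, and write $Y=VV^\top$ with $V$ of full column rank. Put*

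$$f=t^2b^\top Y^\dagger b,\qquad g=t^2b^\top R^\dagger b,\qquad v(\theta)=t(\theta I+V^\top V)^{-1}V^\top b.$$

*The following hold as $\varepsilon\to0$.*

*(a) Suppose $f>\omega$, and let $\theta>0$ solve $\|v(\theta)\|^2=\omega$. Then $(R_\varepsilon,Y_\varepsilon)\to(R\oplus\theta I_q,\,Y\oplus0)$. For small $\varepsilon$ the pair is regular and $\operatorname{rank}R_\varepsilon=\operatorname{rank}R+q$. Moreover $Y_\varepsilon=V_\varepsilon V_\varepsilon^\top$, where the first $n$ rows of $V_\varepsilon$ tend to $V$ and each new row equals $\varepsilon(v(\theta)+o(1))^\top$.*

*(b) Suppose $A:=(\omega-g)I_q+(g-f)\mathbf 1\mathbf 1^\top\succ0$. Then $R_\varepsilon\to R\oplus0$. For small $\varepsilon$ the pair is regular and $\operatorname{rank}R_\varepsilon=\operatorname{rank}R$.*

*Proof.* The diagonal of $Y_\varepsilon\succeq 0$ is $W_\varepsilon$. So its entries are $O(1)$, $O(\varepsilon)$ and $O(\varepsilon^2)$ in the old, mixed and new blocks respectively. By (5) the same holds for the off-diagonal entries of $R_\varepsilon$. The equations $(R_\varepsilon Y_\varepsilon)_{ii}=0$ then show that the diagonal of $R_\varepsilon$ is bounded.

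By uniqueness, the solution is invariant under permutations of the new variables. Hence

$$R_\varepsilon-Y_\varepsilon=\begin{bmatrix}*&-\varepsilon tb\mathbf 1^\top\\-\varepsilon t\mathbf 1b^\top&\theta_\varepsilon I_q\end{bmatrix} \tag{6}$$

with $\theta_\varepsilon$ bounded. Take any sequence along which $\theta_\varepsilon$ converges, say to $\theta$. Every limit point of the old blocks solves the old system. So $\theta\ge0$ and $(R_\varepsilon,Y_\varepsilon)\to(R\oplus\theta I_q,Y\oplus0)$.

Let $m=\operatorname{rank}Y$. Write the spectral part of $Y_\varepsilon$ belonging to its $m$ largest eigenvalues as $V_\varepsilon V_\varepsilon^\top$. After a rotation of the columns, $V_\varepsilon$ tends to $V$ bordered by zero rows. We have $(R_\varepsilon-Y_\varepsilon)V_\varepsilon=-V_\varepsilon V_\varepsilon^\top V_\varepsilon$. The last $q$ rows of this identity and (6) show that each new row of $V_\varepsilon$ is $\varepsilon(v(\theta)+o(1))^\top$.

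It follows that $\|v(\theta)\|^2\le\omega$. If $\theta>0$, the limit pair is regular, so $Y_\varepsilon=V_\varepsilon V_\varepsilon^\top$ for small $\varepsilon$ and equality holds.

Now $\|v(0)\|^2=f$, and $\|v(\theta)\|^2$ decreases to zero, strictly so if $f>0$. If $f>\omega$, the only possible limit is therefore the root in (a), and (a) is proved.

In case (b), the diagonal of $A$ gives $f<\omega$, so $\theta_\varepsilon\to0$. Define $U_\varepsilon$ in the same way from the $n-m$ largest eigenvalues of $R_\varepsilon$. It converges to a factor $U$ of $R$, bordered by zero rows. By (6), each of its new rows is $-\varepsilon\big(t(U^\top U)^{-1}U^\top b+o(1)\big)^\top$. Thus the new blocks of $U_\varepsilon U_\varepsilon^\top$ and $V_\varepsilon V_\varepsilon^\top$ are $\varepsilon^2(g\mathbf 1\mathbf 1^\top+o(1))$ and $\varepsilon^2(f\mathbf 1\mathbf 1^\top+o(1))$.

Let $Q,Z\succeq0$ be the new blocks of the remainders $R_\varepsilon-U_\varepsilon U_\varepsilon^\top$ and $Y_\varepsilon-V_\varepsilon V_\varepsilon^\top$. The new block of (5) reads

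$$Z=\varepsilon^2(A+o(1))+\chi(Q). \tag{7}$$

The ranges of both remainders are orthogonal to the columns of $U_\varepsilon$ and $V_\varepsilon$. By regularity of $(R,Y)$, this orthogonal complement is the range of $\big[\begin{smallmatrix}E\\ I_q\end{smallmatrix}\big]$ for some $E=o(1)$. Each remainder is therefore determined by its new block. Their product is zero, so

$$\operatorname{tr}\big(Q(I+E^\top E)Z(I+E^\top E)\big)=0.$$

Since $\|Z\|=O(\varepsilon^2)$, this gives $\operatorname{tr}(QZ)=o(\varepsilon^2)\operatorname{tr}Q$. On the other hand, (7) gives

$$\operatorname{tr}(QZ)\ge\varepsilon^2(\lambda_{\min}(A)-o(1))\operatorname{tr}Q.$$

Hence $Q=0$ for small $\varepsilon$, and then $Z\succ0$ by (7). This proves (b). ∎

### B. An oscillating recursion

By part (a), each new variable applies a fixed nonlinear map to a linear combination of the earlier rows of $V$. We now study this recursion by itself.

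Fix integers $\ell\ge2$ and $J\ge1$, and let $n_0=(J+1)\ell$. Split the coordinates of $\mathbb R^{n_0}$ into $J+1$ *blocks* of size $\ell$. Let $\Xi$ be the diagonal matrix equal to $\operatorname{diag}(1,\dots,\ell)$ on each block. For $\|\Xi^{-1}x\|>1$, define $\theta(x)>0$ and $G(x)$ by

$$G(x)=(\theta(x)I+\Xi)^{-1}x,\qquad\|G(x)\|=1 .$$

Both are smooth functions, and

$$\theta(x)-1\ \text{ has the sign of }\ \|(I+\Xi)^{-1}x\|^2-1. \tag{8}$$

A *network* is a finite sequence of *gates*

$$v_i(t)=G(t\,x_i(t)),\qquad x_i(t)=\bar x_i+\sum_{j<i}\alpha_{ij}v_j(t),$$

with constant vectors $\bar x_i$ and scalars $\alpha_{ij}$. An *output* is any function $x(t)=\bar x+\sum_j\alpha_jv_j(t)$. We say that a real function *alternates $L$ times* if it takes nonzero values of alternating sign at $L+1$ increasing points.

**Lemma 5.2.** *For every $k\ge0$ there is a network with $k+\lfloor k/J\rfloor+1$ gates, defined near $t=1$, which has an output $x(t)$ such that $t^2\|\Xi^{-1}x(t)\|^2-1$ alternates $(\ell-1)^k$ times.*

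*Proof.* The first gate is $v_1(t)=G(t\bar x_1)$, where $\bar x_1$ has entries $2$ in the first block and $0$ elsewhere. Write $\theta$ and $\dot\theta$ for the value and derivative of $\theta(t\bar x_1)$ at $t=1$. The derivative of the gate at $t=1$ is

$$\dot v=\big(I-\dot\theta(\theta I+\Xi)^{-1}\big)v_1(1).$$

It is supported on the first block. It is nonzero because $v_1(1)$ is not an eigenvector of $\Xi$.

We first design the other gates with the factor $t$ frozen at $1$, and with the function $s\mapsto s\dot v$, $s\in[-1,1]$, available in place of $v_1$. We show by induction that $k+\lfloor k/J\rfloor$ such gates yield an output $z(s)$ and a vector $\gamma$ with two properties:

- $\gamma$ and all the $z(s)$ are supported on a common set of $1+(k\bmod J)$ blocks;
- $\gamma^\top z(s)$ alternates $L=(\ell-1)^k$ times.

For $k=0$ take $z=s\dot v$ and $\gamma=\dot v$.

For the induction step, let $s_0<\dots<s_L$ be the points of alternation. At least one block is unused. Let $y$ be the vector of ones on that block, and add the gate $G(x(s))$ with

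$$x(s)=\sigma\big((I+\Xi)^2\gamma+y\big)+\kappa z(s).$$

Here $\sigma>0$ is chosen so that $\|(I+\Xi)^{-1}x\|=1$ when $\kappa=0$. For small $\kappa>0$ the gate is defined on all of $[-1,1]$, and

$$\|(I+\Xi)^{-1}x(s)\|^2-1=2\kappa\sigma\,\gamma^\top z(s)+O(\kappa^2).$$

By (8), $\theta(x(s))-1$ alternates at $s_0,\dots,s_L$ when $\kappa$ is small. The component of $G(x(s))$ on the unused block is *exactly* $\sigma h(\theta(x(s)))$, where

$$h(\theta)=\Big(\tfrac1{\theta+1},\dots,\tfrac1{\theta+\ell}\Big)^\top .$$

Choose $\tau_1<\dots<\tau_\ell$ closer to $1$ than every $\theta(x(s_i))$. The vectors $h(\tau_a)$ form a Cauchy matrix, which is invertible. So there is a vector $\gamma'$, supported on the unused block, with $\gamma'^\top h(\tau_a)=(-1)^a$ for all $a$.

By continuity, as $s$ grows, $\theta(x(s))$ takes successively the values

$$\tau_1,\dots,\tau_\ell,\tau_{\ell-1},\dots,\tau_1,\tau_2,\dots$$

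or those of the mirrored sequence, with one sweep for each interval $[s_{i-1},s_i]$. Put $z'=G(x)/\sigma$. Then $\gamma'^\top z'$ alternates $(\ell-1)L$ times, and $z'$ occupies one more block than $z$. This completes the step unless $J$ divides $k+1$.

If $J$ divides $k+1$, add also the gate $G(x-2\sigma y)$. Its argument differs from $x$ only by a change of sign on the unused block, so it has the same value of $\theta$. Then

$$z'=\big(G(x)-G(x-2\sigma y)\big)/(2\sigma)$$

equals $h(\theta(x(s)))$ on that block and vanishes elsewhere. This frees all the other blocks and completes the induction.

Now take the output $x=\sigma\Xi^2\gamma+\kappa z$, with $\sigma=1/\|\Xi\gamma\|$. Then

$$\|\Xi^{-1}x\|^2-1=2\kappa\sigma\gamma^\top z+O(\kappa^2),$$

which alternates $(\ell-1)^k$ times for small $\kappa>0$.

Finally, put $t=1+\zeta s$, restore the factor $t$ in every gate, and replace $s\dot v$ by $(v_1(t)-v_1(1))/\zeta$. This gives a network in the original sense. As $\zeta\to0$, its gates and outputs converge uniformly in $s$ to the frozen ones. So the alternations persist for small $\zeta>0$. ∎

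### C. From the recursion to the rank

**Lemma 5.3.** *Consider a network with $r$ gates, defined on a finite set $\mathcal T\subset(0,\infty)$, and an output $x(t)$. There are $S$, $W$ and $b$ of size $n_0+r$ such that, for all $t\in\mathcal T$, the solution of (5) is regular, $\operatorname{rank}R=r$, and $b^\top Y^\dagger b$ is as close as we wish to $\|\Xi^{-1}x(t)\|^2$.*

*Proof.* By induction on $i$, we construct a sequence of data $(S,W)$ of size $n_0+i$, each with scales $\varepsilon_1,\dots,\varepsilon_i>0$. For $t\in\mathcal T$, the solutions will be regular, with $Y=VV^\top$ and $V$ of full column rank $n_0$. Along the sequence:

- $V^\top V$ tends to $\Xi$, and the first $n_0$ rows of $V$ tend to $\Xi^{1/2}$;
- row $n_0+j$ of $V$, divided by $\varepsilon_j$, tends to $v_j(t)^\top$.

For $i=0$ take $S=0$ and $W=\Xi$, so that $R=0$ and $V=\Xi^{1/2}$.

Suppose stage $i$ is done. For any $x=\bar x+\sum_{j\le i}\alpha_jv_j$, the vector

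$$b=\big(\Xi^{-1/2}\bar x,\ \alpha_1/\varepsilon_1,\ \dots,\ \alpha_i/\varepsilon_i\big)$$

does not depend on $t$ and satisfies $V^\top b\to x(t)$. Consequently

$$b^\top Y^\dagger b=\|(V^\top V)^{-1}V^\top b\|^2\to\|\Xi^{-1}x(t)\|^2.$$

For $i=r$ this is the assertion. For $i<r$, apply it to the argument $x_{i+1}$ of the next gate. Then eventually $f>1$ on $\mathcal T$, and Lemma 5.1(a) applies with $q=\omega=1$. Its vector $v(\theta)$ tends to $G(tx_{i+1}(t))=v_{i+1}(t)$. Choosing $\varepsilon_{i+1}$ small enough for each member of the sequence completes stage $i+1$. ∎

One more variable turns the oscillation into a change of rank, and further variables magnify it.

**Proposition 5.1.** *Let $\ell\ge2$, $J\ge1$, $k\ge0$ and $q\ge2$ be integers, and put*

$$\rho=k+\lfloor k/J\rfloor+2,\qquad n=(J+1)\ell+\rho+q,\qquad L=(\ell-1)^k. \tag{9}$$

*There are $S,W$ of size $n$ and $0<t_0<\dots<t_L$ at which the solution of (5) is regular and $\operatorname{rank}R$ alternates between $\rho$ and $\rho+q-1$.*

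*Proof.* Lemmas 5.2 and 5.3 give data of size $n_0+\rho-1$, a vector $b$ and points $t_0<\dots<t_L$. At these points the solution is regular, $\operatorname{rank}R=\rho-1$, and $f-1$ alternates in sign. Call $t_i$ *on* if $f>1$ and *off* if $f<1$.

Add one variable using this $b$ and $\omega=1$, and let $e$ be its coordinate vector. Let $\varepsilon\to0$.

At an on point, Lemma 5.1(a) gives rank $\rho$. Since the ranks are constant, the pseudoinverses converge. Thus $e^\top Y_\varepsilon^\dagger e\to0$ and $e^\top R_\varepsilon^\dagger e\to1/\theta_i$ for some $\theta_i>0$.

At an off point, Lemma 5.1(b) gives rank $\rho-1$, and $R_\varepsilon\to R\oplus0$ with constant rank. So the orthogonal projector $\Pi$ onto the range of $Y_\varepsilon$ satisfies $e^\top\Pi e\to1$. By the Cauchy–Schwarz inequality,

$$(e^\top\Pi e)^2\le(e^\top Y_\varepsilon e)(e^\top Y_\varepsilon^\dagger e)=\varepsilon^2\,e^\top Y_\varepsilon^\dagger e,$$

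and hence $e^\top Y_\varepsilon^\dagger e\to\infty$.

Fix $\omega>\max t_i^2/\theta_i$, the maximum being over the on points, and then fix $\varepsilon$ small. Apply Lemma 5.1 again, now with $b=e$, this $\omega$, and $q$ new variables. At on points $f$ is close to $0$ and $g$ is close to $t_i^2/\theta_i\in(0,\omega)$. So $A\succ0$, and the rank stays $\rho$. At off points $f>\omega$, and the rank becomes $\rho-1+q$. ∎

## VI. Recovering the Kullback–Leibler Problem

We now pass from (5) back to (2). The shift $\beta$ below is needed only for correlation matrices.

**Lemma 6.1.** *Let the solution of (5) be regular, let $\beta\in\{0,\frac12\}$, and put*

$$K_\eta=W^{-1/2}(I-\eta S)W^{-1/2},\qquad\mu=\eta/t.$$

*For small $\eta>0$, the solution of (2) with $K=K_\eta-\beta\mu I$ is regular and has the same ranks as the solution of (5). Moreover $D\to W$ as $\eta\to0$.*

*Proof.* Let $\bar R,\bar D,\bar\Sigma$ be obtained from $R,D,R+D$ by multiplying on both sides by $W^{-1/2}$. Let $\bar K,\bar Y$ be obtained from $K,Y$ by multiplying on both sides by $W^{1/2}$. Then $\bar K=I-\eta S-\beta\mu W$.

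Up to a constant, the objective of (2) is

$$\mu\operatorname{tr}(W\bar R)+2\mathcal D_{KL}(\bar\Sigma\|\bar K^{-1}).$$

At $(\bar R,\bar D)=(0,I)$ its value is $O(\eta^2)$. Both terms are nonnegative, so at the optimum $\bar R=O(\eta)$ and $\bar\Sigma=I+O(\eta)$. Hence $\bar D\to I$, and (3) shows that the diagonal of $\bar Y$ is $\mu W$.

Since $\bar Y=\bar K+\mu W-\bar\Sigma^{-1}$ and $\bar\Sigma^{-1}=2I-\bar\Sigma+O(\eta^2)$, we obtain

$$\bar Y=\mu W+\chi(\bar R)-\eta S+O(\eta^2),\qquad\bar R\bar Y=0 .$$

Thus $(\bar R,\bar Y)/\mu$ is bounded and each of its limit points solves (5). It therefore converges to the regular solution of (5), and the ranks agree for small $\eta$. ∎

**Theorem 6.1.** *Let $\ell,J,k,q$ be as in Proposition 5.1, and let $\rho,n,L$ be given by (9).*

*(i) For every $\hat\Sigma$ in a nonempty open subset of $\mathbf Q_n$, there are $L+1$ increasing tolerances at which $r(\delta)$ alternates between $\rho$ and $\rho+q-1$.*

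*(ii) For some correlation matrix of size $2n$, there are $L+1$ increasing tolerances at which $r(\delta)$ alternates between $n+\rho$ and $n+\rho+q-1$.*

*Proof.* Take the data of Proposition 5.1 and put $\hat\Sigma=K_\eta^{-1}$ with $\eta$ small. By Lemma 6.1 with $\beta=0$, the solutions of (2) at $\mu_i=\eta/t_i$ are regular and have the required ranks. By continuity the same holds for all nearby $\hat\Sigma$. Proposition 3.1 converts the $\mu_i$ monotonically into tolerances, which proves (i).

For (ii), let $C$ be the diagonal matrix with entries $C_{ii}=3\|W\|-\hat\Sigma_{ii}$, and put

$$\hat\Sigma'=O\,(C\oplus\hat\Sigma)\,O^\top,\qquad O=\tfrac1{\sqrt2}\begin{bmatrix}I&I\\I&-I\end{bmatrix}.$$

This matrix has constant diagonal, and it is positive definite for small $\eta$. Multiplying it by a positive scalar does not affect $r(\delta)$, so we may treat it as a correlation matrix.

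Consider (2) for $\hat\Sigma'$ with parameter $\mu/2$, where $\mu=\eta/t_i$. The problem is invariant under the exchange of the two halves of the variables. Its unique solution therefore has the form $R'=O(R_1\oplus R_2)O^\top$, $D'=D\oplus D$. Put $\Sigma_1=R_1+D$ and $\Sigma_2=R_2+D$. Using $\operatorname{tr}R_1=\operatorname{tr}\Sigma_1-\operatorname{tr}\Sigma_2+\operatorname{tr}R_2$, the objective becomes

$$\Big[\operatorname{tr}\big((C^{-1}+\tfrac\mu2I)\Sigma_1\big)-\log|\Sigma_1|\Big]+\Big[\mu\operatorname{tr}R_2+\operatorname{tr}\big((K_\eta-\tfrac\mu2I)\Sigma_2\big)-\log|\Sigma_2|\Big].$$

If we drop the constraint $R_1\succeq0$, the two brackets can be minimized separately. The first gives $\Sigma_1=(C^{-1}+\frac\mu2I)^{-1}$, which tends to $3\|W\|I-W$. The second is the problem of Lemma 6.1 with $\beta=\frac12$, so $D\to W$. Hence $R_1\succ0$ for small $\eta$, and the dropped constraint holds. We conclude that $\operatorname{rank}R'=n+\operatorname{rank}R_2$, with $\operatorname{rank}R_2$ as in Proposition 5.1. ∎

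Combining the two bounds answers our question.

**Theorem 6.2.** *There are absolute constants $c_0$ and $C_0$ such that, for $c_0\le c\le n$,*

$$n\log c-C_0\,n\log\log c\ \le\ \log\nu_{n,c}\ \le\ n\log c+C_0\,n .$$

*In particular $\nu_n=n^{(1+o(1))n}$. For correlation matrices of even size $n$, the number of changes can be as large as $n^{(1/2-o(1))n}$.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound take $J=\lceil\log c\rceil$ and $\ell=\lfloor c/\log^2c\rfloor$, so that $(J+1)\ell=O(c/\log c)$. Let $k$ be the largest integer for which (9) holds with some $q\ge2$. Increasing $k$ by one raises $\rho$ by at most two, so $q\le3$.

For large $c$, the coranks in Theorem 6.1(i) are then at most $(J+1)\ell+3\le c$. Moreover

$$k(1+1/J)\ge n-(J+1)\ell-5,$$

so $k\ge n\,(1-O(1/\log c))$. Therefore

$$\log\nu_{n,c}\ge k\log(\ell-1)\ge n\log c-O(n\log\log c).$$

The last assertion follows from Theorem 6.1(ii), with the same choices made in dimension $n/2$ and $c=n/2$. ∎

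The changes need not be small. Taking $J=1$ and $k=\ell=\lceil n/\sqrt{\log n}\,\rceil$ in Theorem 6.1(i) gives the following.

**Corollary 6.1.** *For all large $n$ there is a nonempty open set of matrices $\hat\Sigma\in\mathbf Q_n$ for which $r(\delta)$ alternates $\exp\big((1+o(1))\,n\sqrt{\log n}\big)$ times between a value $O(n/\sqrt{\log n})$ and a value $n-O(n/\sqrt{\log n})$.*

At each upward swing, the parsimonious model returned for the smaller tolerance is still feasible. The trace relaxation then exceeds the minimum rank over the ball by $n-o(n)$.

## VII. Conclusion

The number of factors returned by robust minimum trace factor analysis is not monotone in the tolerance, and its worst-case number of changes is $n^{(1+o(1))n}$. Tuning $\delta$ by bisection on the rank, or following the path from one rank change to the next, thus needs assumptions on the data.

Our examples fill open sets, but they involve widely separated scales, and we make no claim about typical data. For correlation matrices, our results place the constant in the exponent between $1/2$ and $1$. Its exact value remains open.
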